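# A Dichotomy for Goal-Driven Query Answering over Frontier-Guarded Rules with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-driven techniques such as magic sets try to answer a query without reading irrelevant data. We study how far this is possible when the rules and a Boolean conjunctive query with constants are fixed, the data may contain equalities, and facts are retrieved through an index on constants. We measure cost against the size $c$ of a smallest *certificate*. When the query is false, this is the least amount of reading that proves it false.

Our main result is a decidable dichotomy for constant-free frontier-guarded TGDs and EGDs, terminating or not. Either the query can be answered in time polynomial in $c$, whatever the size of the database, or every randomized algorithm needs $2^{\Omega(c)}$ accesses in the worst case. For arbitrary rules with decidable query entailment, we give one algorithm whose worst-case number of accesses is within a factor $O(c^3)$ of the optimum. Magic sets admit no bound in terms of $c$, even for a conjunction of two facts. Finally, two unary keys suffice to destroy both the dichotomy and its decidability.

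## 1 Introduction

Queries over *existential rules with equality*, that is, tuple- and equality-generating dependencies (TGDs and EGDs), are commonly answered using the chase. The chase processes the entire database, although a query about particular constants may depend on very little of it. Equality makes the relevant part hard to find, since any constant may turn out to denote the same object as another.

Benedikt, Motik, and Tsamoura (2018) developed a goal-driven technique for terminating rules with equality, and Tsamoura and Motik (2024) extended it to second-order dependencies. The technique combines *relevance analysis*, which evaluates the rules on a small homomorphic abstraction of the data, with *magic sets*. It is proved correct, and its savings are demonstrated experimentally. This leaves open how much irrelevant work can be avoided in principle, and for which rules.

Known optimality results do not settle this question. Beeri and Ramakrishnan (1991) show that magic sets are optimal relative to a given sideways information passing strategy. Comparisons with arbitrary algorithms or with certificates exist for top-$k$ queries (Fagin, Lotem, and Naor 2003), joins (Ngo et al. 2014), and shortest paths (Haeupler et al. 2025), none of which involves rules. Scale independence (Fan, Geerts, and Libkin 2014) asks for a fixed bound on the data read. The nearest classifications concern the global data complexity of ontology-mediated queries (Lutz and Sabellek 2019) and polynomial kernels for Boolean constraint problems with small solutions (Kratsch and Wahlström 2010).

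In this paper we answer the question for a large class of rules. Throughout, the rules and a Boolean goal are fixed, the data may contain equalities, and the facts mentioning a constant are retrieved one at a time. We write $c$ for the size of a smallest certificate. When the goal is false, every correct deterministic algorithm needs at least $c$ accesses, even one designed for the given database.

- **Dichotomy (Theorem 3).** For constant-free frontier-guarded TGDs and EGDs, either the goal can be decided in time polynomial in $c$, or every randomized algorithm needs $2^{\Omega(c)}$ accesses in the worst case. It is decidable which case holds. Neither chase termination nor a complexity assumption is required.
- **A nearly optimal algorithm (Theorem 2).** For all rules with decidable goal entailment, including all terminating rules, one algorithm makes at most $36c^3$ times the optimal worst-case number of accesses.
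- **Magic sets (Theorem 1).** As soon as a goal can be refuted in two independent ways, the amount of data read by magic sets is not bounded by any function of $c$.
- **Keys (Theorem 6).** With two unary keys added, intermediate growth occurs, and it is undecidable whether polynomially many accesses suffice.

Theorem 2 adapts the block sensitivity argument for decision trees (Nisan 1991; Beals et al. 2001). The main new ingredients are a relevance analysis with a budget, which gives the polynomial side of the dichotomy, and a probabilistic squaring argument, which turns any failure of this analysis into an exponential lower bound. The appendix contains the proofs.

## 2 Preliminaries

A TGD has the form $\lambda(\vec x)\to\exists\vec y.\,\rho(\vec x,\vec y)$, and an EGD has the form $\lambda(\vec x)\to t_1\approx t_2$. Here $\lambda$ and $\rho$ are conjunctions of function-free relational atoms. We interpret $\approx$ as true equality and do not assume unique names. A rule is *frontier-guarded* if some body atom contains all universally quantified variables of the head.

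A *problem* consists of:

- a finite rule set $\Sigma$;
- a finite set of *base predicates* of positive arity that includes $\approx$; and
- a *goal* $q$, which is a Boolean conjunctive query (CQ) with at least one constant, or an equality of constants.

Checking a given answer to a CQ is a problem of this form. Constants hidden by asymptotic notation depend on the problem.

A *base instance* $B$ is a finite set of function-free facts over the base predicates. It is *positive* if $\Sigma\cup B\models q$, and *negative* otherwise. A *countermodel* of $B$ is a model of $\Sigma\cup B$ in which $q$ is false.

We reserve a constant $*$ that occurs in no rule, goal, or input. We write $\mathrm{con}(X)$ for the constants of $X$ other than $*$. The *critical instance* $\mathrm{Crit}$ (Marnette 2009) contains $R(*,\dots,*)$ for each base predicate $R$.

An input is stored as a sequence of facts in arbitrary order. An *access* to a constant $a$ returns the next fact mentioning $a$, or reports that $a$ is *exhausted*. Accesses and comparisons of constants take unit time. The *volume* $\mathrm{vol}_B(S)$ of a finite set $S$ of constants is the number of accesses that exhaust it:
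$$\mathrm{vol}_B(S)=\sum_{a\in S}\bigl(1+|\{F\in B : a\text{ occurs in }F\}|\bigr).$$
An algorithm is *correct* if, on each input, it gives a wrong answer with probability at most $1/3$. Its *cost* is the expected number of accesses, where a nonterminating run has infinite cost.

The guarded negation fragment (GNFO) is built from atoms and equalities, possibly with constants, using $\wedge$, $\vee$, $\exists$, and negations $A\wedge\neg\varphi$ in which the atom $A$ contains all free variables of $\varphi$. It expresses frontier-guarded TGDs and EGDs, Boolean CQs, and their negations.

**Proposition 1** (Bárány, ten Cate, and Segoufin 2015; stated with constants by Bárány, Benedikt, and ten Cate 2018, Theorem 2.2). *Satisfiability of GNFO sentences is decidable, and every satisfiable GNFO sentence has a finite model.*

## 3 Motivation and Overview

A constant that has not been exhausted might still be equal to anything. This suggests the following abstractions, which are of the kind used by Benedikt, Motik, and Tsamoura (2018).

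**Definition 1.** For a finite set $S$ of constants other than $*$, let
$$B^S=B\cup\mathrm{Crit}\cup\{b\approx * : b\in\mathrm{con}(B,\Sigma,q)\setminus S\}.$$
The set $S$ *refutes* $B$ if $B^S$ is negative. It is a *certificate* for $B$ if it refutes every negative subset of $B$. We write $\mathrm{cert}(B)$ for the least volume of a certificate, or $\infty$ if there is none.

**Proposition 2.** *Let $B$ be negative. Its certificates are exactly its refuting sets, and each correct deterministic algorithm has cost at least $\mathrm{cert}(B)$ on $B$.*

**Example 1.** Let the goal be $P(a)$, let all predicates be base predicates, and consider the rule
$$L(x,y)\wedge R(x,z)\wedge P(y)\wedge P(z)\to P(x).\tag{1}$$
Take a complete binary tree of depth $d$ rooted at $a$, with $P$ true at every leaf but one. The path to that leaf is a certificate of volume $O(d)$, but finding it takes $\Omega(2^d)$ accesses in the worst case. Now add the rules
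$$L(x,y)\wedge Z(y)\to Z(x),\quad R(x,y)\wedge Z(y)\to Z(x),\quad Z(x)\to P(x).\tag{2}$$
Since $Z(*)$ holds, every refuting set must contain all constants reachable from $a$ along $L$, $R$, and equalities. On a negative instance these constants also suffice, so a forward search is optimal. Thus adding rules can remove the exponential gap.

Consider next a magic sets program that reaches base facts only through bound arguments and is evaluated to a fixpoint. The constants it looks up are defined by negation-free rules. If it derives no answer, these constants refute the instance, by the argument for Proposition 2. Whatever its information passing strategy, the program thus satisfies the following definition.

**Definition 2.** A *positive strategy* maps each base instance $B$ to a finite set $\pi(B)$ of constants such that:

1. $\pi(B)$ refutes $B$ whenever some set does; and
2. $h(B)\subseteq B'$ implies $h(\pi(B))\subseteq\pi(B')$, for each map $h$ on constants that fixes a finite set determined by the strategy.

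If $B$ has a certificate, then $\pi(B)$ is one, because $\pi$ is monotone. So $\mathrm{cert}(B)$ is a lower bound for such programs on positive instances too. They can be arbitrarily far from this bound.

**Theorem 1.** *Suppose that some base instance has two refuting sets whose intersection does not refute it. Then there is a number $c_0$ such that, for every positive strategy $\pi$, the size of $\pi(B)$ is unbounded over the negative instances $B$ with $\mathrm{cert}(B)\le c_0$.*

The hypothesis holds already for $\Sigma=\emptyset$ and the goal $A(a)\wedge A(b)$ with $A$ a base predicate: take the empty instance and the sets $\{a\}$ and $\{b\}$.

Our approach refines the abstraction while reading the data. Suppose that $K$ does not refute $B$. A *$t$-cover* for $(B,K)$ is a set of constants, disjoint from $K$, that meets every set $S$ refuting $B$ with $\mathrm{vol}_B(S)\le t$.

> **Algorithm 1.** Decide the goal.
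>
> 1. $B_0:=\emptyset$ and $K:=\emptyset$.
> 2. For $t=1,2,\dots$, execute lines 3–6 $t$ times.
> 3. If $B_0$ is positive, return *yes*.
> 4. If $K$ refutes $B_0$, return *no*.
> 5. Choose a $t$-cover $H$ for $(B_0,K)$.
> 6. Access each constant of $H$ once. Add the returned facts to $B_0$ and the exhausted constants to $K$.

**Proposition 3.** *Algorithm 1 never gives a wrong answer. If $c=\mathrm{cert}(B)$ is finite, it halts and makes no access with $t>c$.*

We give no guarantee of termination on inputs without a certificate. The following sections explain how to choose small covers.

## 4 A Nearly Optimal Choice of Accesses

Covers must be large when many small refuting sets overlap only in the part already read.

**Definition 3.** A *$c$-packing* of size $N$ consists of a base instance $B$, a set $K$ that does not refute $B$, and sets $S_1,\dots,S_N$ of volume at most $c$ that refute $B$, such that the sets $S_i\setminus K$ are pairwise disjoint. Let $\nu(c)$ be the largest size of a $c$-packing, or $0$ if none exists.

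**Theorem 2.** *The following hold for every problem.*

1. *$\nu(c)\le 2^{O(c)}$.*
2. *Every correct randomized algorithm has worst-case cost at least $\nu(c)/36$ on the negative instances with $\mathrm{cert}(B)\le c$.*
3. *If positivity of base instances is decidable, then line 5 can be implemented so that, for every $c$, Algorithm 1 makes at most $c^3\nu(c)$ accesses whenever $\mathrm{cert}(B)\le c$.*

This theorem bounds accesses only. It says nothing about running time or about the possible growth rates of $\nu$.

## 5 The Dichotomy

In Sections 5–7, the rules are constant-free and frontier-guarded. Let $r\ge2$ bound all arities and $|\mathrm{con}(q)|$. Let $w\geq1$ bound the number of atoms in $q$ and in each rule body, and put $k=(w+1)r$.

A *statement* is an equality of constants or a Boolean CQ with at most $w$ relational atoms. It may mention $*$. An *inference* consists of premises and a conclusion such that $\Sigma$ and the premises entail the conclusion. These must be statements with at most $r$ constants each and at most $k$ in total, not counting $*$.

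A *$*$-model* is a model of $\Sigma\cup\mathrm{Crit}$. Let $Y$ be a finite set of constants other than $*$. The *type* of an assignment of $Y$ into a $*$-model is the set of statements $F$ with $\mathrm{con}(F)\subseteq Y$ that the assignment makes true. There are finitely many types over $Y$, and they can be restricted to subsets of $Y$. A type *collapses* $F$ if it contains $z\approx *$ for all $z\in\mathrm{con}(F)$.

A *state* is a pair $(F,\mathcal T)$, where $F$ is a statement with $|\mathrm{con}(F)|\le r$ and $\mathcal T$ is a nonempty set of types over $\mathrm{con}(F)$. We identify states up to renaming constants other than $*$, so there are finitely many.

The next definition describes a proof fragment in which each open premise, taken individually, can be left unread.

**Definition 4.** Let $\Psi$ be a set of states, let $(F,\mathcal T)$ be a state, and let $Y=\mathrm{con}(F)$. A *$\Psi$-gadget* for $(F,\mathcal T)$ is a finite tree. Each node $v$ carries a statement $F_v$ and a set $\Lambda_v$ of types over $Y\cup\mathrm{con}(F_v)$. The root carries $F$ and $\mathcal T$. Each node is of one of three kinds.

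- A *fact node* is a leaf for which $F_v$ is a base fact contained in every type of $\Lambda_v$.
- A *hole* is a leaf for which the state $(F_v,\Lambda_v|_{\mathrm{con}(F_v)})$ is in $\Psi$, and every $\tau\in\mathcal T$ extends to a type in $\Lambda_v$ that collapses $F_v$.
- At an *inference node*, $F_v$ follows from the children's statements by an inference. Let $X$ be the constants of this inference other than $*$. Some set $\Lambda$ of types over $Y\cup X$ must restrict exactly to $\Lambda_v$, and to $\Lambda_u$ for each child $u$.

**Definition 5.** Let $\Psi_0$ contain the states whose statement follows from $\Sigma\cup\mathrm{Crit}$ once all its constants are replaced by $*$. Let $\Psi_{d+1}$ contain the states of $\Psi_d$ that have a $\Psi_d$-gadget. Let $D$ be least such that $\Psi_{D+1}=\Psi_D$. The problem is *branching* if $\Psi_D$ contains a state $(q,\mathcal T)$ in which no type contains $q$.

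**Theorem 3.** *It is decidable whether a problem with constant-free frontier-guarded TGDs and EGDs is branching.*

1. *If it is not, a deterministic algorithm decides the goal in time polynomial in $\mathrm{cert}(B)$, independently of $|B|$.*
2. *If it is, every correct randomized algorithm has worst-case cost $2^{\Omega(c)}$ on the negative instances with $\mathrm{cert}(B)\le c$. Moreover, $2^{O(c)}$ accesses suffice.*

In the first case, the running time on each negative instance is polynomial in the cost of *any* correct deterministic algorithm on that same instance. Sections 6 and 7 treat the two cases.

## 6 Relevance Analysis with a Budget

To compute a cover, we examine one proof of the goal from the current abstraction.

A *derivation* from $U$ is a directed acyclic graph whose nodes $v$ carry statements $F_v$ over the constants of $U$ and $q$. Its root carries $q$. Each node is either a *source*, which is childless and carries a fact of $U$, or follows from its children by an inference. Equality chains can be arbitrarily long, so we arrange the derivation to ensure that a small certificate touches little of each chain.

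**Lemma 1.** *Positivity is decidable in polynomial time. Moreover, there is a constant $\beta$ with the following property. If $B^K$ is positive, one can compute in polynomial time a derivation from $B^K$ and a partition of its nodes into groups such that, for all $t,m\ge1$:*

- *(a) if $\mathrm{vol}_B(S)\le t$, at most $\beta t$ nodes of each group mention a constant of $S$;*
- *(b) if a set $N$ contains at most $m$ nodes of each group, at most $\beta m^2$ nodes are reachable from any given node by paths whose nodes, except possibly the last, lie in $N$.*

For each $Y\subseteq\mathrm{con}(B,q)$ with $|Y|\le k+r$, we maintain a list $\mathcal L(Y)$ of types that a small refuting set might still induce on $Y$. For $|Y|\le r$, a type $\tau\in\mathcal L(Y)$ *demands* a node $u$ if no extension of $\tau$ in $\mathcal L(Y\cup\mathrm{con}(F_u))$ collapses $F_u$.

Given a set $H$ of constants, *pruning* exhaustively deletes each type $\tau\in\mathcal L(Y)$ that meets one of these conditions.

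- **(P1)** It contains $q$, or it omits a fact $F\in B\cup\{b\approx *:b\in H\}$ with $\mathrm{con}(F)\subseteq Y$.
- **(P2)** One of its restrictions is missing from the corresponding list, or it has no extension in some list $\mathcal L(Y')$ with $Y'\supseteq Y$.
- **(P3)** $|Y|\le r$ and it demands more than $\beta t$ nodes of some group.

Conditions (P1) and (P2) are local consistency in the sense of Kolaitis and Vardi (2000). Condition (P3) enforces the budget.

The *region* of a node $v$ consists of the nodes reachable from $v$ by paths on which each node, except possibly the last, is demanded by some type in $\mathcal L(\mathrm{con}(F_v))$. It includes $v$.

> **Algorithm 2.** $\mathsf{cover}(B,K,t)$.
>
> 1. Compute the derivation from $B^K$ given by Lemma 1.
> 2. $H:=\emptyset$, and let each list contain all types.
> 3. Prune. If $\mathcal L(\emptyset)=\emptyset$, return $H$.
> 4. Let $A_0$ contain only the root. For $d<D$, let $A_{d+1}$ be the union of the regions of the nodes in $A_d$.
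> 5. Add to $H$ each $b\ne *$ such that $b\approx *$ labels a source in $A_D$. Go to line 3.

**Theorem 4.** *If the problem is not branching and $K$ does not refute $B$, then Algorithm 2 returns a $t$-cover of size $O(t^{2D})$ in polynomial time.*

The idea is that an iteration without progress would exhibit $D$ nested layers of gadgets for the goal.

## 7 Hard Instances

A *template* is a finite $*$-model that interprets the constants of $q$ and falsifies $q$. Our hard instances are binary trees of copies of the square of a template. Squares of templates also underlie the test for first-order definable constraint problems by Larose, Loten, and Tardif (2007).

Fix a template $T$ and $d\ge1$. We use functions $\{0,1\}^d\to T$ as fresh constants. For $s,s_0,s_1\in T$ and a binary word $u$:

- for $|u|<d$, the function $\langle u;s_0,s_1\rangle$ sends words with prefix $ui$ to $s_i$, for $i\in\{0,1\}$, and all other words to $*$;
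- for $|u|\le d$, the function $\langle u;s\rangle$ sends words with prefix $u$ to $s$, and all other words to $*$.

Then
$$\langle u;s,s\rangle=\langle u;s\rangle,\qquad\langle u;s,*\rangle=\langle u0;s\rangle,\qquad\langle u;*,s\rangle=\langle u1;s\rangle.\tag{3}$$

**Definition 6.** The instance $B_d(T)$ contains $a\approx\langle\varepsilon;a^T\rangle$ for each $a\in\mathrm{con}(q)$. It also contains
$$R(\langle u;s_1,s_1'\rangle,\dots,\langle u;s_n,s_n'\rangle)$$
for each word $u$ with $|u|<d$, each base predicate $R$ including $\approx$, and all $\vec s,\vec s\,'\in R^T$. The set $K_d$ consists of all constants of $B_d(T)$ other than the $\langle z;s\rangle$ with $|z|=d$.

Each $z\in\{0,1\}^d$ determines a refuting set of volume $O(d)$, and these sets are disjoint outside $K_d$. They form a packing unless $K_d$ itself refutes the instance.

**Theorem 5.** *If the problem is branching, there is a template $T$ such that $K_d$ refutes $B_d(T)$ for no $d\ge1$. Consequently, $\nu(c)=2^{\Omega(c)}$.*

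The proof maps an infinite tree of gadgets randomly into a template, so that a hole at depth $n$ escapes collapse with probability $O(p^n)$ for some $p<1$. If some $K_d$ refutes $B_d(T)$, then two independent copies of this map give a new template with rate $p^{3/2}$. This cannot continue forever. A sufficiently small rate would collapse an entire level and make the goal true in a template.

## 8 Keys

A *unary key* is an EGD $R(x,y)\wedge R(x,y')\to y\approx y'$. It is not frontier-guarded, and Theorem 3 does not extend to it. This is so even for rules without existential quantifiers, whose chase always terminates.

**Theorem 6.** *Consider problems whose rules are two unary keys together with constant-free frontier-guarded TGDs without existential quantifiers.*

1. *Some such problem satisfies $2^{\Omega(c^{1/4})}\le\nu(c)\le2^{O(\sqrt c)}$.*
2. *It is undecidable whether such a problem can be solved with a number of accesses polynomial in $\mathrm{cert}(B)$.*

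## 9 Conclusion & Outlook

For constant-free frontier-guarded rules with equality and data indexed by constants, a Boolean goal can be decided in time polynomial in the certificate size unless exponentially many accesses are unavoidable. The polynomial bound is achieved by repeating relevance analysis during evaluation, and magic sets cannot achieve it in general.

Our results do not cover rules with constants, certificates for predicate-specific indexes, or the enumeration of all answers. The degree of the polynomial depends on the rules, and the algorithm has not been implemented. The optimal degree and the complexity of deciding the dichotomy remain open.

## Appendix A: Proofs

### A.1 Properties of Abstractions

Whenever an abstraction is used as an input, we rename $*$ to an unused constant.

**Lemma A.1.** *Suppose that $S$ refutes $B$, that $S\subseteq S'$, and that every fact of $B'$ mentioning a constant of $S$ is in $B$. Then $S'$ refutes $B'$. In particular, $B'$ is negative.*

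*Proof.* Take a countermodel of $B^S$ and interpret every constant outside $S$ as $*$. This changes no constant of $B$, $\Sigma$, or $q$. A fact of $B'$ mentioning $S$ holds because it is in $B$. Every other fact of $B'$ holds because $\mathrm{Crit}$ does. The equalities added for $S'$ hold as well. ∎

*Proof of Proposition 2.* The first claim follows from Lemma A.1.

For the second, let $S$ be the set of constants exhausted by a terminating run on $B$. Append the facts of $B^S\setminus B$ to the stored sequence, renaming $*$ to a fresh constant that the run never accesses. These facts do not mention $S$, so the run is unchanged. Hence $B^S$ is negative, and the run made at least $\mathrm{vol}_B(S)\geq\mathrm{cert}(B)$ accesses. ∎

*Proof of Theorem 1.* Let $S_1$ and $S_2$ refute $B$ while $K=S_1\cap S_2$ does not. Obtain $B_n$ from $B$ by adding a chain $b\approx b_1\approx\dots\approx b_n$ for each $b\in\mathrm{con}(B,\Sigma,q)\setminus K$. The constants $b_j$ are fresh and lie outside the finite set in Definition 2.

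The set $S_1$, together with the chains of its members, refutes $B_n$. Hence $\pi(B_n)$ does too. If every chain contained a constant outside $\pi(B_n)$, the corresponding abstraction would entail the positive instance $B^K$. So $\pi(B_n)$ contains the whole chain of some $b$.

Choose $i$ with $b\notin S_i$, and let $h$ map each other chain to its first constant. Then $h(B_n)$ consists of $B$, the chain of $b$, and trivial equalities. It is refuted by $S_i$, whose volume is at most $2\,\mathrm{vol}_B(S_i)$. Yet $\pi(h(B_n))$ contains the $n+1$ constants of the chain of $b$. ∎

*Proof of Proposition 3.* The answer *yes* is correct since $B_0\subseteq B$. The answer *no* is correct by Lemma A.1.

Let $S$ be a certificate of volume $c$. Whenever line 5 is reached with $t=c$, the set $S$ refutes $B_0$ and has volume at most $c$ in $B_0$. So line 6 accesses a constant of $S$ that is not yet exhausted. After $c$ such accesses we have $S\subseteq K$, and line 3 or line 4 stops the algorithm. ∎

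### A.2 Proof of Theorem 2

**Claim 1.** Call two constants adjacent if they share a fact of $B$. Given a refuting set $S$, let $S'$ contain its constants that are reachable within $S$ from $S\cap\mathrm{con}(\Sigma,q)$. In a countermodel of $B^S$, reinterpret $S\setminus S'$ as $*$. Facts mentioning $S'$ are unaffected, and all other facts follow from $\mathrm{Crit}$. So $S'$ refutes $B$.

A search from $\mathrm{con}(\Sigma,q)$ describes $S'$ by one membership bit for each constant encountered. If $\mathrm{vol}_B(S)\le c$, this takes $O(c)$ bits. In a packing, the sets $S_i'\setminus K$ are disjoint, and they are nonempty by Lemma A.1. So the sets $S_i'$ are distinct, and there are at most $2^{O(c)}$ of them.

**Claim 2.** Take a $c$-packing of size $N$. Let $U=B^K$, and let
$$U_i=U\setminus\{b\approx *:b\in S_i\setminus K\}.$$
Store all these instances in a common order. The facts mentioning $S_i$ are the same in $U_i$ and in $B$. Thus $U_i$ is negative and $\mathrm{cert}(U_i)\le c$.

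Let the cost on each $U_i$ be at most $f$. By Markov's inequality, the algorithm answers *no* on $U_i$ within $6f$ accesses with probability at least $5/6-1/3=1/2$. On $U$, it answers *no* with probability at most $1/3$.

Given the same random bits, the two runs agree until the run on $U$ receives a fact of $U\setminus U_i$. This therefore happens within the first $6f$ accesses with probability at least $1/6$. The sets $U\setminus U_i$ are disjoint, so summing over $i$ gives $N/6\le6f$.

**Claim 3.** Enumerate the subsets of $\mathrm{con}(B_0,\Sigma,q)$ of volume at most $t$ that refute $B_0$. Other constants do not affect the abstraction. Choose a maximal family of these sets that are pairwise disjoint outside $K$. Its union minus $K$ is a $t$-cover of size at most $t\nu(t)$. By Proposition 3, the number of accesses is at most $\sum_{t\le c}t^2\nu(t)\le c^3\nu(c)$. ∎

### A.3 Proof of Lemma 1

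The saturation argument follows the Datalog rewritings for frontier-guarded TGDs (Bárány, Benedikt, and ten Cate 2018). We give it in full because we need EGDs and properties (a) and (b).

**Saturation.** Let $U$ be a base instance, possibly mentioning $*$. A *guard* is $\mathrm{con}(q)$ or the set of all constants of a fact of $U$. A statement is *over* a guard if all its constants belong to that guard.

Build a sequence $\Theta$ of distinct statements over guards, starting with $U$. Let $\sim$ be the equivalence relation generated by the equalities listed so far. Append a statement whenever it follows by an inference from listed statements and from equalities $b\approx b'$ with $b\sim b'$.

There are $O(|U|+1)$ candidate statements, and finitely many inferences up to renaming. So saturation takes polynomial time. Every listed statement is entailed by $\Sigma\cup U$.

**Completeness.** For each guard $g$, let $C_g$ be a possibly infinite universal model, obtained by the chase, of $\Sigma$ and the statements of $\Theta$ over $g$. By saturation, a statement over $g$ holds in $C_g$ exactly when it is in $\Theta$. In particular, two constants of $g$ are equal in $C_g$ exactly when they are $\sim$-equivalent.

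Form $C$ from the disjoint union of the $C_g$ by identifying elements named by $\sim$-equivalent constants. Each $C_g$ embeds in $C$, and $C$ satisfies $U$. We claim:

$(\dagger)$ For each match $h$ of at most $w$ atoms in $C$ and each guard $g$, there is a match in $C_g$ that agrees with $h$ on all variables that $h$ maps into $C_g$.

To prove this, assign each atom to a guard whose model contains its image. For $g'\ne g$, the atoms assigned to $g'$ form a statement over $g'$: replace each variable mapped to a named element by a name from $g'$, and quantify the remaining variables. This statement holds in $C_{g'}$, so it is in $\Theta$. Its quantified variables occur only in atoms assigned to $g'$.

Now take all atoms not assigned to $g$. Replace each variable mapped into $C_g$ by a name from $g$, and quantify the rest. The resulting statement follows from the preceding statements and from $\sim$-equalities. This inference involves at most $w+1$ guards, and hence at most $k$ constants. So the statement is in $\Theta$ and holds in $C_g$. Combining its match with $h$ on the atoms assigned to $g$ proves $(\dagger)$.

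Given a match of a rule body in $C$, apply $(\dagger)$ with a $C_g$ that contains the image of the atom guarding the frontier. The new match agrees with the old one on the frontier, and $C_g$ satisfies the rule. Hence $C\models\Sigma$.

If $U$ is positive, then $q$ holds in $C$. By $(\dagger)$, or by the embedding if $q$ is an equality, it holds in $C_{\mathrm{con}(q)}$. Thus $U$ is positive exactly when $q\in\Theta$.

**The derivation.** Let $U=B^K$. The *main group* has one node for each statement of $\Theta$, and each appended statement uses the inference that appended it.

Each use of a premise $b\approx b'$ with $b\sim b'$ gets its own group. Choose a simple path $b=b_0,\dots,b_n=b'$ of earlier equalities of $\Theta$. The group has a node $b_i\approx b_{n-i}$ for each $0\le i\le n/2$. This node follows from the two outermost links of its segment and the next node of the group. The innermost node follows from one link or none. The resulting graph is acyclic, has polynomial size, and has bounded out-degree.

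For (a), the guards meeting $S$ come from facts of $B$, from the facts $b\approx *$ with $b\in S$, and from $q$. There are at most $t+1$ of them, each with boundedly many statements. This handles the main group. In every other group, distinct nodes have disjoint constants, so at most $|S|\le t$ nodes mention $S$.

For (b), the paths in question pass through at most $m$ main nodes of $N$. A group other than the main one is entered only from the main node it serves, unless the path starts in that group. So the paths visit $O(m)$ groups, and hence $O(m^2)$ nodes of $N$. Bounded out-degree gives the claim. ∎

### A.4 Proof of Theorem 4

**The output is a cover.** An equality $b\approx *$ with $b\neq *$ belongs to $B^K$ only if $b\notin K$. So $H\cap K=\emptyset$.

Suppose that $S$ refutes $B$, has volume at most $t$, and is disjoint from the returned set $H$. Fix a countermodel of $B^S$. We show that the types it induces are never deleted, by considering the first such deletion.

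Condition (P1) does not apply, since $H\cap S=\emptyset$. Condition (P2) does not apply, since all the induced types are still present. An induced type demands only nodes that mention $S$, since all other constants equal $*$ in the countermodel. So (P3) does not apply either, by Lemma 1(a). Hence $\mathcal L(\emptyset)$ never becomes empty, a contradiction.

**Each iteration enlarges $H$.** Suppose that line 5 adds nothing. By (P2), all lists are nonempty and restrict exactly to each other. By (P1), each source in $A_D$ carries a fact that belongs to every listed type over its constants. We prove by induction on $d\le D$ that
$$(F_v,\mathcal L(\mathrm{con}(F_v)))\in\Psi_d\quad\text{for all }v\in A_{D-d}.$$

For $d=0$, the statement $F_v$ follows from $\Sigma\cup B^K$. Since $\Sigma$ is constant-free, we can replace every constant in this entailment by $*$. This turns $B^K$ into $\mathrm{Crit}$.

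For the induction step, let $v\in A_{D-d-1}$ and $Y=\mathrm{con}(F_v)$. The region of $v$ lies in $A_{D-d}$. So the states of all its nodes, including $v$, are in $\Psi_d$.

Unfold the derivation from $v$ into a tree, stopping at nodes demanded by no type of $\mathcal L(Y)$. Give each node $u$ the set $\mathcal L(Y\cup\mathrm{con}(F_u))$. The stopping nodes are holes, and the remaining sources are fact nodes. Every other node is an inference node, witnessed by $\mathcal L(Y\cup X)$, which exists since $|Y\cup X|\le k+r$. This is a $\Psi_d$-gadget, as required.

At $d=D$ we obtain $(q,\mathcal L(\mathrm{con}(q)))\in\Psi_D$. By (P1), the problem is branching, contrary to our assumption.

**The cover is small.** Fix a node $v$. Lists only shrink, so the set of nodes demanded by a type can only grow while that type survives. By (P3), the nodes demanded by types of $\mathcal L(\mathrm{con}(F_v))$, taken over all executions of line 4, include only $O(t)$ nodes of each group.

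By Lemma 1(b), all regions ever computed for $v$ therefore lie in one set of $O(t^2)$ nodes. So all the sets $A_D$ lie in one set of $O(t^{2D})$ nodes. This bounds both $|H|$ and the number of iterations. There are polynomially many lists, each of bounded size, so each iteration takes polynomial time. ∎

### A.5 Proof of Theorem 5

We first use a standard amalgamation argument to realize types.

**Lemma A.2.** *Each type is realized in a $*$-model $M$ with the following property. Whenever $\alpha$ assigns $Y$ into $M$, and a type $\sigma$ over $Y'\supseteq Y$ restricts to the type of $\alpha$, some extension of $\alpha$ has type $\sigma$.*

*Proof.* Given any $*$-model $M$ and such $\alpha$ and $\sigma$, let $\alpha'$ realize $\sigma$ in a countable $*$-model $M'$. Glue $M$ and $M'$ by identifying their elements $*$, and identifying $\alpha(y)$ with $\alpha'(y)$ for $y\in Y$. The types agree on equalities, so both models embed in the result.

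Consider a match of at most $w$ atoms in the result. The atoms not mapped to facts of $M$ form a statement once shared elements are replaced by their names in $Y\cup\{*\}$. This statement is true under $\alpha'$, and hence under $\alpha$. So the analogue of $(\dagger)$ holds for $M$, and by symmetry for $M'$. As before, the glued structure satisfies $\Sigma$, and assignments into either model keep their types.

Start with a countable model realizing the given type, and repeat this step fairly for all $\alpha$ and $\sigma$. The union of the resulting chain has the required property. ∎

Assume now that the problem is branching. Fix a representative and a $\Psi_D$-gadget for each state in $\Psi_D$. For each hole, fix a renaming between its state and the representative; we apply these renamings implicitly. Let $\ell\ge2$ bound the number of holes in a gadget. By renaming within subtrees, we may assume that the constants below a gadget node $v$ that are outside $Y\cup\mathrm{con}(F_v)\cup\{*\}$ occur nowhere else in the gadget.

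A *scheme* on a template $T$ consists of finitely many *modes*, as follows.

- Each mode has a state $(F,\mathcal T)\in\Psi_D$, an assignment of $\mathrm{con}(F)$ into $T$, and a probability distribution on moves.
- A *move* extends the assignment to the gadget of the state so that all fact nodes hold in $T$. It gives each hole a mode that has the state of the hole and the induced assignment.
- Each state has a *dead* mode. Its assignment and its only move send every constant to $*$, and the move gives every hole a dead mode. All other modes are *live*.
- One live *initial* mode has statement $q$ and assignment $a\mapsto a^T$.

From a mode, we draw a move and then continue independently at each hole. A *branch* is a sequence of holes, each belonging to the gadget of the preceding state. The scheme has *rate* $p\in(0,1)$ if, for some $C\ge1$, every branch of length $n$ from every mode ends in a live mode with probability at most $Cp^n$.

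**Lemma A.3.** *Some template has a scheme of rate $1-1/\ell$.*

*Proof.* A *labeling* of a gadget chooses $\sigma_v\in\Lambda_v$ for each node, so that the choices at an inference node and its children are restrictions of one member of its set $\Lambda$. The restrictions in Definition 4 are exact, and the gadget is a tree. So any choice at one node extends to a labeling. All types of a labeling agree on $Y$.

For each state $s=(F,\mathcal T)$ in $\Psi_D$, each $\tau\in\mathcal T$, and each hole $e$, fix a labeling that has $\tau$ at the root and collapses $F_e$ at $e$. If the gadget has no holes, fix one labeling with $\tau$ at the root.

Introduce fresh predicates $P_{s,\tau}$, using a dummy argument $*$ if they would be nullary. Reading gadget constants other than $*$ as variables, write the following sentence for each fixed labeling:
$$\forall Y\Bigl(P_{s,\tau}(Y)\to\exists Z\Bigl[\bigwedge_{v\text{ a fact node}}F_v\ \wedge\bigwedge_{u\text{ a hole}}P_{s_u,\tau_u}(\mathrm{con}(F_u))\ \wedge\bigwedge_{z\in\mathrm{con}(F_e)}z\approx *\Bigr]\Bigr).\tag{4}$$
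Here $Z$ lists the remaining constants of the gadget, $s_u$ is the state of $u$, and $\tau_u$ is the restriction of $\sigma_u$ to $\mathrm{con}(F_u)$. The last conjunction is omitted if there are no holes.

Let $s_0=(q,\mathcal T_0)$ witness branching, and let $\tau_0\in\mathcal T_0$. Take $M$ from Lemma A.2, with $\mathrm{con}(q)$ realizing $\tau_0$. Interpret $P_{s,\tau}$ as the set of assignments of type $\tau$. Applying Lemma A.2 at each inference node, from the root downwards, shows that $M$ satisfies (4).

Thus the sentences (4), together with $\Sigma$, $\mathrm{Crit}$, $P_{s_0,\tau_0}(\mathrm{con}(q))$, and $\neg q$, are satisfiable. They are in GNFO, so they have a finite model $T$.

The live modes are the triples $(s,\tau,\alpha)$ such that $P_{s,\tau}$ holds of $\alpha$ in $T$. Each sentence (4) for $s$ and $\tau$ supplies a move, in which we give its hole $e$ the dead mode. Choose among these moves uniformly. Each hole then becomes dead with probability at least $1/\ell$. ∎

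**Lemma A.4.** *If $T$ has a scheme of rate $p$ and $K_d$ refutes $B_d(T)$, then some template has a scheme of rate $p^{3/2}$.*

*Proof.* By Proposition 1, the instance $B_d(T)^{K_d}$ has a finite countermodel $T'$, which is a template. In $T'$, every $\langle z;s\rangle$ with $|z|=d$ equals $*$. This includes the function with constant value $*$.

The live modes of the new scheme are triples $(u,\mu_0,\mu_1)$, where $|u|<d$ and $\mu_0,\mu_1$ are old live modes of the same state. If their assignments are $\alpha_0$ and $\alpha_1$, the new assignment sends $y$ to the element of $T'$ named $\langle u;\alpha_0(y),\alpha_1(y)\rangle$. The initial mode is $(\varepsilon,\mu,\mu)$, where $\mu$ is the old initial mode.

To move, draw moves for $\mu_0$ and $\mu_1$ independently and combine their assignments in the same way. The fact nodes hold by Definition 6. A hole that receives old modes $\mu_0'$ and $\mu_1'$ gets:

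- the mode $(u,\mu_0',\mu_1')$ if both are live;
- the mode $(ui,\mu_i',\mu_i')$ if only $\mu_i'$ is live and $|u|+1<d$;
- the dead mode otherwise.

By (3), this mode has the induced assignment in each case.

Suppose that a branch of length $n$ ends in a live mode. Then the word $u$ grew at fewer than $d$ steps, and there are at most $(n+1)^d$ choices for these steps. Removing them leaves at most $d$ stretches, of total length at least $n-d$.

Within a stretch, the two components follow independent copies of the old scheme. Conditioned on the past, both stay live for $j$ steps with probability at most $C^2p^{2j}$. The probability of ending in a live mode is therefore at most
$$(n+1)^d\,C^{2d}\,p^{2(n-d)}=O(p^{3n/2}).\qquad∎$$

**Lemma A.5.** *No scheme has rate $p<1/\ell$.*

*Proof.* From the initial mode, the expected number of live holes at depth $n$ is at most $C(\ell p)^n$. If $p<1/\ell$, this is below $1$ for large $n$. So in some outcome, all holes at depth $n$ are dead.

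The statements of these holes hold in $T$ under their assignments, because their states are in $\Psi_0$. All fact nodes hold too, and inferences are sound in $T$. Working upwards, we conclude that $q$ holds in $T$, which is impossible in a template. ∎

*Proof of Theorem 5.* Suppose that every template $T$ has some $d$ for which $K_d$ refutes $B_d(T)$. Lemma A.3 and repeated use of Lemma A.4 then give schemes of arbitrarily small rate. This contradicts Lemma A.5. So there is a template $T$ for which no such $d$ exists.

For $z\in\{0,1\}^d$, evaluate each function at $z$, and send each $a\in\mathrm{con}(q)$ to $a^T$. This interpretation satisfies $B_d(T)$ in $T$. Hence the set $S_z$ of constants not sent to $*$ refutes $B_d(T)$.

A fact generated for the word $u$ can mention $S_z$ only if $u$ is a prefix of $z$. Each word generates boundedly many facts, so $S_z$ has volume $O(d)$. Finally, the sets
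$$S_z\setminus K_d=\{\langle z;s\rangle:s\in T,\ s\ne *\}$$
are pairwise disjoint. We thus obtain an $O(d)$-packing of size $2^d$ for every $d\geq1$. ∎

### A.6 Proof of Theorem 3

Types, inferences, and $\Psi_0$ are computable by Proposition 1. Fix a state and a set $\Psi$. Up to renamings that fix $Y\cup\{*\}$, there are finitely many possible node labels $(F_v,\Lambda_v)$. The labels that can head a legal subtree of a gadget form a least fixpoint: start with the labels of fact nodes and holes, and close under inference nodes. So the existence of a gadget is decidable, and $\Psi_D$ is computable.

If the problem is not branching, use Algorithm 2 in line 5 of Algorithm 1. By Proposition 3 and Theorem 4, this makes $O(c^{2D+2})$ accesses, where $c=\mathrm{cert}(B)$. The sets $B_0$ and $K$ therefore have size polynomial in $c$. Each of the $O(c^2)$ rounds takes polynomial time, by Lemma 1 and Theorem 4.

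If the problem is branching, both bounds follow from Theorems 2 and 5. ∎

### A.7 Proof of Theorem 6

Take a deterministic two-counter machine that starts in state $p_0$ with both counters zero. Each nonhalting state has either an increment transition, or a zero transition and a decrement transition on the same counter. Designate some states as *forking*. Let $\mathrm{fork}(n)$ count the steps, among the first $n$, that leave a forking state.

The base predicates are $L$, $R$, $\mathit{Rung}$, $\mathit{Dec}_j$, $\mathit{Zero}_j$, and $\approx$. For each $j\in\{1,2\}$ and each state $p$, take the rules
$$\begin{aligned}
\mathit{Dec}_j(x,y)\wedge\mathit{Dec}_j(x,y')&\to y\approx y',\\
\mathit{Zero}_j(x)\wedge\mathit{Dec}_j(x,y)&\to\mathit{Bad}(x),\\
\mathit{Dec}_j(x,y)\wedge\mathit{Bad}(y)&\to\mathit{Bad}(x),\\
\mathit{Bad}(x)&\to P_p(x),\\
\mathit{Rung}(x,y)\wedge\mathit{Zero}_j(x)\wedge\mathit{Zero}_j(y)&\to E_j(x,y),\\
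\mathit{Rung}(x,y)\wedge\mathit{Dec}_j(x,x')\wedge\mathit{Dec}_j(y,y')\wedge E_j(x',y')&\to E_j(x,y).
\end{aligned}$$

For a transition from $p$ to $p'$ on counter $j$, let $\delta(x,y)$ be $P_{p'}(y)\wedge E_{3-j}(x,y)$ conjoined with:

- $\mathit{Dec}_j(y,y')\wedge E_j(x,y')$ for an increment;
- $\mathit{Dec}_j(x,x')\wedge E_j(x',y)$ for a decrement;
- $\mathit{Zero}_j(x)\wedge\mathit{Zero}_j(y)$ for a zero test.

Add the rule $L(x,y)\wedge\delta(x,y)\to P_p(x)$. If $p$ is forking, extend its body by $R(x,z)\wedge\delta(x,z)$, using fresh auxiliary variables. The goal is $\mathit{Zero}_1(a)\wedge\mathit{Zero}_2(a)\wedge P_{p_0}(a)$.

**Lower bound.** Suppose that the machine makes at least $n\geq1$ steps. Build a tree of depth $n$ rooted at $a$, in which depth $i$ represents the configuration after $i$ steps. Each inner node has an $L$-child, and also an $R$-child if its state is forking.

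Represent counter $j$ at each node by a private $\mathit{Dec}_j$-path of the appropriate length, starting at that node and ending in $\mathit{Zero}_j$. Add the rungs needed to derive the $E_j$-atoms of each transition. All degrees are bounded.

Let $K$ contain all constants except the leaves of the tree. Since $\mathit{Bad}(*)$ holds, $K$ does not refute this instance.

For each leaf, take the nodes on its path from $a$, together with their counter paths. This set has volume $O(n^2)$. Collapsing all other constants to $*$ satisfies the keys and makes $\mathit{Bad}$ true only at $*$. By induction from the leaf, no node on the path satisfies $P_p$ for its own state $p$. So the set refutes the instance. We obtain
$$\nu(\gamma n^2)\ge2^{\mathrm{fork}(n)}\quad\text{for some constant }\gamma.\tag{5}$$

**Upper bound.** Fix a $c$-packing, and fix a countermodel $M_i$ of each $B^{S_i}$. Let $I$ be the chase of $B^K$. Name each of its elements by one constant, using $a$ for its own class. An atom of $I$ *fails for $i$* if it is false in $M_i$.

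We first show that each base atom or $\mathit{Bad}$-atom of $I$ fails for at most two indices. Such an atom is witnessed by a walk in $B^K$ from its first argument, which ends at the second argument if there is one. The walk traverses binary facts in either direction and may have unary facts attached. Any walk with the same predicates and directions entails the corresponding atom. This follows by induction on derivations: symmetry reverses a walk, transitivity concatenates two walks, and a key adds an edge at each end. Base atoms and $\mathit{Bad}$-atoms are then obtained by concatenation.

If all constants of the walk are in $K$, the walk lies in $B$. Otherwise, consider its first and last constants outside $K$. If neither is in $S_i$, replacing the part between them by loops at $*$ gives a witnessing walk in $M_i$. Each of the two constants belongs to at most one $S_i$, which proves the claim.

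Call an element $x$ *regular* if $\mathit{Bad}(x)$ is false in $I$. A $\mathit{Dec}_j$-path from a regular element to $\mathit{Zero}_j$ is unique and simple, so its length defines a counter value. If $x$ and $y$ are regular and $\delta(x,y)$ holds, their values are related by the transition.

For each atom $P_p(x)$ of $I$ with $x$ regular, fix the rule instance that first derived it. Following $P$-premises from $P_{p_0}(a)$ through regular elements thus follows the run of the machine. In $n$ steps, it reaches $O(n)\,2^{\mathrm{fork}(n)}$ atoms.

The two $\mathit{Zero}$-atoms of the goal fail for at most four indices in total. For every other index $i$, the atom $P_{p_0}(a)$ fails. Follow failing $P$-premises from it for as long as possible. The atoms visited are distinct and have their arguments in $S_i$, so this takes $O(c)$ steps. Let $P_p(x)$ be the last atom. There are three cases.

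1. The element $x$ is not regular. Then $\mathit{Bad}(x)$ fails.
2. A base premise of the fixed rule instance fails.
3. The base premises hold in $M_i$, but an $E_j$-premise fails.

In the third case, unfold the premise in $I$ into a ladder of base atoms. One side of the ladder follows the simple $\mathit{Dec}_j$-path from $x$. Some atom within the first $c+1$ rungs must fail. Otherwise, the ladder is longer than this, and $c+1$ distinct constants are $\mathit{Dec}_j$-reachable from $x$ in $M_i$. One of them is outside $S_i$ and so equals $*$. Then $\mathit{Bad}(x)$ and $P_p(x)$ hold in $M_i$, a contradiction.

Each index is thus charged to one of $O(c)$ base atoms or $\mathit{Bad}$-atoms attached to a $P$-atom reached in $O(c)$ steps. Each such atom is charged at most twice, so
$$\nu(c)\le O(c^2)\,2^{\mathrm{fork}(O(c))}.\tag{6}$$

**Consequences.** Take a machine that repeatedly moves the first counter to the second and back, and then increments it in a forking state. It has $\mathrm{fork}(n)=\Theta(\sqrt n)$, so (5) and (6) give claim 1.

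For claim 2, take an arbitrary machine and make every state forking. If it halts, then $\nu(c)=O(c^2)$ by (6). Otherwise, $\nu(c)\geq2^{\Omega(\sqrt c)}$ by (5). By Theorem 2, polynomially many accesses suffice exactly when the machine halts, which is undecidable (Minsky 1967). ∎
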